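# The Energy and Measurement Cost of Approximate Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many uses of compressed sensing, the nonzero entries of a signal only need to be located approximately. A natural error metric is then the squared $\ell_2$ distance between the true and estimated supports, each listed in increasing order. Earlier work gives conditions under which this error vanishes. We ask how large it must be when it does not.

We consider signals of length $p$ with $k$ nonzero entries of equal, known amplitude, observed in white Gaussian noise. The measurement matrix is arbitrary apart from a bound $E$ on the energy of its columns, and the estimator is unrestricted. For $p\ge\max\{2k,e^{E/12}\}$, we prove that the minimax error is
$$p^2\min\{k\,e^{-E/6},\ e^{-E/12}\}\,e^{o(E)},$$
uniformly in $k$ and $p$. The error therefore grows linearly with the sparsity up to $k=e^{E/12}$, and then stops growing. The case $k=1$ is Burnashev's theorem on the transmission of a parameter. For growing $k$, we also determine the minimax error for every number of measurements. In the regime of bounded total signal-to-noise ratio, this gives necessary and sufficient numbers of measurements with the same leading constant.

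## I. Introduction

Support recovery is the problem of locating the nonzero entries of a sparse vector from noisy linear measurements. Most of its theory treats all wrong locations alike. When the indices stand for delays, frequencies or points on a line, a near miss is much better than a distant one.

Hormati, Karbasi, Mohajer and Vetterli [1] proposed the squared $\ell_2$ distance between ordered supports for this reason. They studied when this error tends to zero. Since distinct supports are at distance at least one, that requirement implies exact recovery. It leaves open what can be gained by tolerating near misses, and which measurement matrices realize the gain.

In this paper, we answer these questions for signals whose nonzero entries have a common, known amplitude. The answer is easiest to read from the construction that attains it. Divide the indices into $M$ bins, and measure the number of nonzero entries in each bin with energy $E$. Up to a factor $p^2$, there are two sources of error.

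- Noise can move one count to a distant bin. This contributes about $\min\{k,M\}\,Me^{-E/4}$.
- Positions inside the bins are not resolved. This contributes $k/M^2$, which weak measurements at finer scales reduce to $\min\{k,M\}/M^2$.

The two contributions balance at $M=e^{E/12}$.

Our main task is to show that no matrix does better. One cannot simply multiply the bound for one entry by $k$. The entries share the same noise, so their error events may coincide, and their errors may cancel after sorting. Indeed, the multiplied bound is false for $k\gg M$.

We show instead that an accurate matrix must have two properties. A single column must be identifiable even at half of its amplitude. The columns must also keep enough energy outside their leading principal components. Together, these properties produce many nearly disjoint ways for noise to move an entry to a distant location.

Section II reviews related results, and Section III states the problem and the main theorem. Section IV proves the lower bounds. Section V gives matching constructions and evaluates the number of measurements. The lemmas are proved in the Appendix.

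## II. Previous Work

Conditions for exact support recovery with Gaussian matrices were given in [2], [3], and the connection with multiple-access coding was developed in [5]. Reeves and Gastpar [4] studied approximate recovery when the error is the fraction of misidentified indices. The metric used here comes from [1]. That paper bounds the variance of unbiased estimators by the Hammersley–Chapman–Robbins inequality and analyzes the maximum likelihood estimator. Its necessary condition for Gaussian matrices requires a column energy of order $\log(p-k)$.

For $k=1$, choosing the columns amounts to modulating a parameter onto a signal of bounded energy. Burnashev [6] proved that the least mean-square error is $e^{-E/6+o(E)}$; see [7] for the history and for bandwidth constraints. For $k$ entries, his theorem and plain binning place the normalized error between $e^{-E/6}$ and $ke^{-E/6}$, on the exponential scale. We close this gap for every $k$. Our proof does not use his theorem.

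Converse bounds for labeled transmitters appear in [8]. Our model has a common codebook and unlabeled entries, as in unsourced multiple access [9]. For its type-based variant, an achievability bound in total variation is given in [10].

The ingredients of our constructions are known. Transport distances can be bounded by counts on nested partitions [11]. This idea has been used for sparse recovery in earth mover distance [12] and, with noisy counts, for private synthetic data [13]. The main new ingredient of this paper is the lower bound of Theorem 2.

## III. Problem Statement

Let $s=(s_1<\dots<s_k)$ be the support of a signal of length $p\ge2k$ whose nonzero entries all equal a known $\theta$. Absorbing $\theta$ and the noise level $\sigma$ into the matrix $\Phi=[\phi_1,\dots,\phi_p]\in\mathbb R^{m\times p}$, we observe
$$y=\sum_{i=1}^k\phi_{s_i}+z,\qquad z\sim\mathcal N(0,I_m).$$
The only constraint is $\|\phi_u\|^2\le E$ for all $u$. In the normalization of [1], $E=m\theta^2/\sigma^2$. The matrix may be random, provided that it is independent of $s$ and $z$ and known to the estimator.

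The normalized minimax error is
$$\Delta(m,E,k,p)=\frac1{p^2}\inf_{\Phi,\hat s}\ \max_s\ \mathbb E\|\hat s-s\|^2,$$
where $\hat s$ is any estimator with values in $\mathbb R^k$. We write $m=\infty$ when the number of rows is unrestricted. All logarithms are natural. Define
$$M=e^{E/12},\qquad G=\frac{\min\{k,M\}}{M^2},\qquad N=\min\{m,k\}\Big(1+\frac{kE}m\Big)^{m/2k}.$$

**Theorem 1.** *Let $E\to\infty$ and $p\ge\max\{2k,M\}$.*

*(a) Uniformly in $k$ and $p$,*
$$\Delta(\infty,E,k,p)=e^{o(E)}\,G.$$

*(b) If also $k\to\infty$ and $\log\log k=o(E)$, then uniformly in $m$ and $p$,*
$$\Delta(m,E,k,p)=e^{o(E)}\max\{G,\ k/N^2\}.$$

Thus $M$ is the resolution allowed by the energy, and $N$ is the resolution allowed by the number of measurements. The condition $p\ge M$ says that the energy-limited bins are no finer than the index grid.

We will use the elementary bounds
$$m\le N\le m\sqrt{1+E}\qquad(m\le k).\tag{1}$$

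## IV. Lower Bounds for Arbitrary Matrices

### A. Performance Lower Bound

**Theorem 2.** *For every $\eta>0$ there is $E_0$ such that $\Delta(m,E,k,p)\ge e^{-\eta E}G$ for all $E\ge E_0$, all $m$ and $k$, and all $p\ge\max\{2k,M\}$.*

Fix an integer $J\ge2$ and put
$$L=J^2,\qquad b=\lfloor M^{1/L}/4\rfloor,\qquad K=\min\{k,b^{L-2}\},\qquad\gamma=E^{2/3}.$$
Here and in the Appendix, $E$ is large. The positive constants $c,C$ and all $o(E)$ terms depend only on $J$. Note that $b$ grows exponentially in $E$ and that $cM\le b^L\le M$. We call a probability *negligible* if it is at most $Ce^{-cE^{1/3}}$.

**Test positions.** With $\omega=\lfloor p/(2(2b)^L)\rfloor\ge1$, let
$$U=\Big\{1+\omega\sum_{i=1}^L2d_i(2b)^{L-i}:\ d_i\in\{0,\dots,b-1\}\Big\}\subset[1,p/2].$$
A *cell of depth $h$* consists of the $b^{L-h}$ points with given digits $d_1,\dots,d_h$. Distinct cells of depth $h$ are at distance at least $\omega(2b)^{L-h}$. Hence, if rounding an estimated position to the nearest cell of depth $h$ gives the wrong cell, its squared error is at least
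$$c\,p^2b^{-2h}.\tag{2}$$

We complete any $X\subset U$ with $|X|\le k$ to a support by adding the $k-|X|$ largest indices in $\{1,\dots,p\}$. We reveal $|X|$ to the estimator, which can then subtract the added columns. The first $|X|$ coordinates of the support are the elements of $X$.

**Priors.** We use the following distributions of $X$. All choices are uniform.

- $\mathsf A_h$, for $0\le h<L$: choose $\min\{K,b^h\}$ cells of depth $h$, and one point in each.
- $\mathsf B_h$, for $b^h\le K$: let $n=\lfloor K/b^h\rfloor$. Independently for each cell $V$ of depth $h$, draw a fair bit $\beta_V$ and a subset of $V$ of size $n-1+\beta_V$.
- $\mathsf C$: let $n=\lceil K/2\rceil$, and choose distinct cells $V,V'$ of depth one. A fair bit decides whether they receive $(n,n-1)$ or $(n-1,n)$ points.

These are at most $2L+1$ priors, and none depends on $\Phi$. Take any matrix distribution and estimator, and let $r$ be $2L+1$ times their normalized worst-case error. By averaging, some realization of $\Phi$ has normalized Bayes error at most $r$ under all of the priors. Fix this realization.

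We will prove that
$$r\ge e^{-o(E)}Kb^{-2L-8J-6}.\tag{3}$$
For this purpose we may assume
$$r\le Kb^{-2L-3},\qquad\text{and hence } r\le1/K.\tag{4}$$

The first lemma is a change of measure that keeps track of how many different shifts of the noise cause an error.

**Lemma 1.** *Let $X$ be a finitely valued random variable. Given $X$, let $w$ be uniform on a finite set $\Omega_X$ with at least $n_0$ elements. Let $z$ be an independent standard Gaussian vector, and put $\zeta=z+x_w$ for given vectors $x_w$.*

*Let $\mathcal G$ be a set of triples $(X,w,\zeta)$ on which $\|x_w\|^2\le2\tau$, where $\tau\le E$. Suppose that, for each $(X,\zeta)$, at most $n_1$ values of $w$ give a triple in $\mathcal G$. Then, for every measurable set $\mathcal E$,*
$$\Pr\big((X,z)\in\mathcal E\big)\ge\frac{n_0}{n_1}e^{-\tau-\gamma}\Big[\Pr\big((X,\zeta)\in\mathcal E,\ (X,w,\zeta)\in\mathcal G\big)-e^{-\gamma^2/4E}\Big].$$

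The next lemma gives the first property of an accurate matrix.

**Lemma 2.** *Assume (4), and let $u$ be uniform on $U$. There is an estimator $\hat u$ for which $\Pr\big(\hat u(\phi_u/2+z)\ne u\big)$ is negligible.*

To state the second property, order the eigenvectors of $b^{-L}\sum_{u\in U}\phi_u\phi_u^T$ by decreasing eigenvalue. For $0\le j<L$, let *layer $j$* be the span of those with index in $[b^j,b^{j+1})$. The last layer also takes all remaining eigenvectors. Write $\phi_u^j$ for the projection of $\phi_u$ on layer $j$. The $i$th eigenvalue is at most $E/i$, so for $u$ uniform on $U$ and every vector $v$,
$$\mathbb E\langle\phi_u^j,v\rangle^2\le Eb^{-j}\|v\|^2.\tag{5}$$

The vector $(\lfloor\|\phi_u^j\|^2/8\rfloor)_{0\le j<L}$ takes at most $(E+1)^L$ values. Let $T\subset U$ be a largest set on which it is constant, so that
$$|T|/|U|\ge(E+1)^{-L}.\tag{6}$$
For $u\in T$, put $t_j=\sum_{i\ge j}\lfloor\|\phi_u^i\|^2/8\rfloor$, with $t_L=0$. For $0\le g<L$, define the list
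$$\mathcal L_g(\zeta)=\big\{u\in T:\ \langle\phi_u^j,\zeta\rangle\ge\tfrac12\|\phi_u^j\|^2-\gamma\ \text{ for all } g\le j<L\big\}.$$

**Lemma 3.** *Let $\|v\|^2\le E$, and let $u$ be uniform on a cell of depth $h$, independently of $z$. Then*
$$\Pr\big(u\in\mathcal L_g(z+v)\big)\le e^{o(E)}\max_{g\le j\le L}\ \min\{1,b^{h+1-j}\}\,e^{-t_j}.$$

**Lemma 4.** *Assume (4). Then $b^je^{t_j}\ge Kb^{-8J}$ for $0\le j\le L$.*

Roughly, Lemma 4 says that the columns indexed by $T$ keep energy $8\log(K/D)$ outside the first $D$ principal components, for every $D\le K$.

*Proof of Theorem 2.* Consider the prior $\mathsf C$, and reveal $V$ and $V'$. The $n$th smallest element of $X$ lies in $V$ when the counts are $(n,n-1)$, and in $V'$ otherwise. Let $P_e$ be the error probability of the optimal test between these two cases. By (2),
$$r\ge c\,b^{-2}P_e.\tag{7}$$

Choose $(n-1)$-subsets $A\subset V$ and $A'\subset V'$, and points $a\in V\setminus A$ and $a'\in V'\setminus A'$, all uniformly. Apply the test to the midpoint observation
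$$\tilde y=\sum_{u\in A\cup A'}\phi_u+\tfrac12(\phi_a+\phi_{a'})+z.$$

Let $F$ be the event that $a,a'\in T$ and $\langle\phi_a,\phi_{a'}\rangle\ge-1$. For two independent uniform points of $T$, this inner product has nonnegative mean and is at most $E$. It is therefore at least $-1$ with probability at least $1/(E+1)$. The pair $(a,a')$ is uniform over the pairs in $U$ with different first digits, so (6) gives
$$\Pr(F)\ge(E+1)^{-2L-1}-1/b.$$

One of the two answers of the test occurs together with $F$ with probability at least $\Pr(F)/2$. By symmetry, suppose that it is $(n-1,n)$. This answer is wrong for $X=A\cup A'\cup\{a\}$. We include $V,V'$ in the variable $X$, and write
$$\tilde y=\sum_{u\in X}\phi_u+\zeta,\qquad\zeta=z+x_w,\qquad x_w=\tfrac12(\phi_{a'}-\phi_a),\qquad w=(a,a').$$
Given $X$, the pair $w$ is uniform on $(X\cap V)\times(V'\setminus X)$. This set has at least $n_0=Kb^{L-1}/4$ elements. On $F$, we have $\|x_w\|^2\le2\tau$ with $\tau=(E+1)/4$.

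Let $\mathcal G$ be the intersection of $F$ with the following three events. Each fails on $F$ with negligible probability.

1. *The estimator of Lemma 2 satisfies $\hat u(\zeta+\phi_a/2)=a'$.* Indeed, $\zeta+\phi_a/2=\phi_{a'}/2+z$, and $a'$ is uniform on $U$.

2. *The list $\mathcal L_1(-\zeta)$ contains $a$.* For $j\ge1$,
$$\langle\phi_a^j,-\zeta\rangle=\tfrac12\|\phi_a^j\|^2-\langle\phi_a^j,z\rangle-\tfrac12\langle\phi_a^j,\phi_{a'}\rangle.$$
Given $a$, the noise term is centered Gaussian with variance at most $E$. By (5), $\langle\phi_a^j,\phi_{a'}\rangle$ has second moment at most $2E^2/b$.

3. *The set $X\cap V\cap\mathcal L_1(-\zeta)$ has at most $n_1=b^{8J+3}$ elements.* Given $(a,a')$, each element of $A$ is uniform on $V\setminus\{a\}$. By Lemmas 3 and 4, the expected number of these elements in the list is at most
$$2n\,e^{o(E)}\max_{j\ge1}b^{2-j}e^{-t_j}\le e^{o(E)}b^{8J+2}.$$
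The claim follows from Markov's inequality.

For given $(X,\zeta)$, the last two events leave at most $n_1$ choices of $a$. The first event then determines $a'$. Lemma 1 therefore gives
$$P_e\ge e^{-o(E)}Kb^{L-8J-4}e^{-E/4}.$$
Since $e^{-E/4}=M^{-3}\ge cb^{-3L}$, this and (7) prove (3).

Finally, $K\ge c\,b^{-2}\min\{k,M\}$ and $b^{8J+8}\le e^{E/J}$. Hence $\Delta\ge e^{-E/J-o(E)}G$, and it suffices to take $J>1/\eta$. ∎

### B. Necessary Conditions

A limited number of measurements imposes a second bound.

**Theorem 3.** *For $p\ge2k$ and every integer $1\le n\le k$,*
$$\Delta(m,E,k,p)\ge\frac k{16\pi e\,n^2}\Big(1+\frac{k^2E}{nm}\Big)^{-m/n}-\frac k{12p^2}.$$

*Proof.* Let $\ell=\lfloor k/n\rfloor$ and $q=\lfloor(p-k)/n\rfloor+1\ge p/(2n)$. Take $n$ consecutive intervals of length $\ell+q-1$. In each one, place a run of $\ell$ consecutive entries at an independent offset, uniform on its $q$ possible values. Put the remaining entries at the largest indices.

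Condition on $\Phi$. The noiseless observation has total variance at most $n\ell^2E\le k^2E/n$. The mutual information between the offsets and $y$ is thus at most
$$I=\tfrac m2\log\big(1+k^2E/(nm)\big).$$

An integer variable that can be estimated from $y$ with mean-square error $D$ has conditional entropy at most $\frac12\log\big(2\pi e(D+\frac1{12})\big)$. To see this, add an independent uniform variable on $[-\frac12,\frac12]$ and use the Gaussian maximum entropy bound. By subadditivity of entropy and Jensen's inequality, the average of the minimum mean-square errors of the offsets is at least
$$\frac{q^2e^{-2I/n}}{2\pi e}-\frac1{12}.$$
Each offset enters $\ell$ coordinates of $s$, and $k/2\le n\ell\le k$. ∎

We can now prove the lower bounds in Theorem 1. Part (a) follows from Theorem 2. For part (b), apply Theorem 3 with
$$n=\min\{k,\lceil m\log(3+k^2E)\rceil\}.$$

If $m\ge k$, the first term is $k/(16\pi eN^2)$. If $m<k$, then $n\le me^{o(E)}$ and $(1+k^2E/(nm))^{m/n}\le\max\{e,1+E\}$. By (1), the first term is at least $e^{-o(E)}k/N^2$ in this case as well.

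The assumption on $p$ gives $k/p^2\le G$. Thus $e^{-o(E)}k/N^2\le\Delta+G$, while $G\le e^{o(E)}\Delta$ by Theorem 2. This proves the lower bound in part (b).

## V. Achievability of the Lower Bounds

### A. Performance of a Multiscale Matrix

A *histogram* on $B$ bins is a vector $\nu$ of $B$ nonnegative integers with sum $k$. If $\nu'$ is another histogram and $d=\nu'-\nu$, then $\|d\|_1=2\ell$ for an integer $\ell$, and $\|d\|^2\ge2\ell$. Such a $\nu'$ is obtained by moving $\ell$ units out of occupied bins. For given $\nu$ and $\ell$, the number of possible $\nu'$ is therefore at most
$$(\min\{k,B\}\,B)^\ell.\tag{8}$$

**Theorem 4.** *There is an absolute constant $C$ such that, for $E\ge12$ and all $m,k,p$, a deterministic matrix achieves*
$$\Delta(m,E,k,p)\le C\max\{G,\ k/m^2\}.$$

*Proof.* At level $j$, assign index $u$ to bin $\lceil2^ju/p\rceil$. These partitions are nested. Let $\nu_j(s)$ be the histogram of $s$ at level $j$.

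Let $B_1=2^{h_1}$ be the largest power of two not exceeding
$$\min\big\{(m+1)/2,\ \sqrt{M\max\{k,M\}}\big\}.$$
Let $B_0=2^{h_0}$ be the largest power of two not exceeding $\min\{B_1,M\}$. Measure $\nu_{h_0}$ with gain $\sqrt{E-1}$. For $h_0<j\le h_1$, measure $\nu_j$ with gain $2^{-(j-h_0)/2}$. This uses at most $2B_1-1\le m$ rows, and every column has energy at most $E$.

Let $\tilde\nu_{h_0}$ be the maximum likelihood histogram based on the rows of level $h_0$. A histogram at $\ell_1$ distance $2\ell$ beats the true one with probability at most $e^{-\ell(E-1)/4}$. Put
$$x=\min\{k,B_0\}B_0e^{-(E-1)/4}\le e^{1/4}G<\tfrac12.$$
Then (8) gives
$$\mathbb E\|\tilde\nu_{h_0}-\nu_{h_0}(s)\|_1\le2\sum_{\ell\ge1}\ell x^\ell\le8x.$$
For $j>h_0$, let $\tilde\nu_j$ be the observations of level $j$ divided by their gain. Then
$$\mathbb E\|\tilde\nu_j-\nu_j(s)\|_1\le2^j\,2^{(j-h_0)/2}.$$

Set $\lambda_{h_0}=1$ and $\lambda_j=4^{1-j}$ for $j>h_0$. Any two supports satisfy
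$$p^{-2}\|s-s'\|^2\le\frac k{B_1^2}+\frac12\sum_{j=h_0}^{h_1}\lambda_j\|\nu_j(s)-\nu_j(s')\|_1.\tag{9}$$
To prove (9), match as many points as possible within the finest bins, then within their parents, and so on. Exactly $\frac12\|\nu_j(s)-\nu_j(s')\|_1$ pairs remain after level $j$. Each pair matched at level $j-1$ costs at most $p^24^{1-j}$. Each pair remaining after level $h_0$ costs at most $p^2$. Matching in sorted order has the least quadratic cost among all matchings.

Choose a support $\hat s$ that minimizes $\sum_j\lambda_j\|\nu_j(\hat s)-\tilde\nu_j\|_1$. By (9) and the triangle inequality,
$$p^{-2}\,\mathbb E\|\hat s-s\|^2\le\frac k{B_1^2}+8x+\frac{10}{B_0}\,\mathbf 1\{B_1>B_0\}.$$
The first two terms are $O(G+k/m^2)$. If $B_1>B_0$, then $k>M$ and $B_0>M/2$, so the last term is at most $20G$. ∎

This completes the proof of Theorem 1(a).

### B. Sufficient Conditions

When $k<m<M$, we can use more bins than rows by compressing the histogram with a Gaussian matrix.

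**Theorem 5.** *As $k,E\to\infty$, uniformly in $m$ and $p$,*
$$\Delta(m,E,k,p)\le e^{o(E)}\max\{G,\ k/N^2\}.$$

*Proof.* If $m\le k$, the claim follows from Theorem 4 and (1). If $m\ge k\ge M$, it follows from Theorem 4, because $k/m^2\le G$. Assume therefore that $k<M$ and $m>k$.

Write $I=\frac m2\log(1+kE/m)$, so that $N=ke^{I/k}$. Fix $0<\delta<1/24$. If $I\le\delta kE$, Theorem 4 gives the bound within a factor $Ce^{2\delta E}$. Otherwise $m\ge ckE$. From now on, constants depend only on $\delta$.

*Construction.* Discard rows, if necessary, so that $m\le\lceil kE/\delta\rceil$. With this value of $m$, put
$$E'=(1-\delta)E,\qquad I'=\tfrac m2\log(1+kE'/m),\qquad B=\big\lfloor\min\{M,\ ke^{(1-\delta)I'/k}\}\big\rfloor.$$
Discarding rows lowers $I$ by at most $\delta kE/4$, and reducing the energy lowers it by at most $\delta kE/2$. Also $ckE\le I'\le kE/2$. With the original value of $N$, we therefore have
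$$B\ge k,\qquad B\ge\tfrac12\min\{M,Ne^{-2\delta E}\}.\tag{10}$$

Let $\Psi\in\mathbb R^{m\times B}$ have independent $\mathcal N(0,E'/m)$ entries, and let $\phi_u$ be its column number $\lceil Bu/p\rceil$. If some column has energy above $E$, use the zero matrix instead. This happens with probability at most $Be^{-cm}$.

Outside that event, $y=\Psi\nu+z$, where $\nu$ is the histogram of $s$. Let $\hat\nu$ minimize $\|y-\Psi\nu'\|$ over all histograms $\nu'$. Form $\hat s$ by listing the right endpoint of each bin as often as $\hat\nu$ prescribes. Then
$$p^{-2}\|\hat s-s\|^2\le k/B^2+\tfrac12\|\hat\nu-\nu\|_1.\tag{11}$$

Fix a constant $\varepsilon>0$, sufficiently small in terms of $\delta$. We split the competitors $\nu'$ according to $\ell=\frac12\|\nu'-\nu\|_1$.

*Competitors with $\ell\ge\varepsilon k$.* Let $\mu$ be the coordinatewise minimum of $\nu$ and $\nu'$. There are at most $2^k$ possibilities for $\mu$. The vector $y_\mu=\Psi(\nu-\mu)+z$ has independent centered Gaussian entries of variance at least $1+\ell E'/m$. By chi-square tail bounds, outside an event of probability $(2^k+1)e^{-cm}$, all $\mu$ satisfy
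$$\|z\|^2\le e^{\varepsilon^2}m,\qquad\|y_\mu\|^2\ge e^{-\varepsilon^2}m(1+\ell E'/m).\tag{12}$$

The vectors $\nu-\mu$ and $\nu'-\mu$ have disjoint supports. Thus $\Psi(\nu'-\mu)$ is spherically symmetric and independent of $(z,y_\mu)$. If $\nu'$ beats $\nu$, its direction lies in a cap around $y_\mu$ whose angle has sine at most $\|z\|/\|y_\mu\|$. A cap of angle $\alpha\le\pi/2$ has measure at most $\sin^{m-1}\alpha$. The probability that (12) holds and $\nu'$ beats $\nu$ is therefore at most
$$\Big(\frac{e^{2\varepsilon^2}}{1+\ell E'/m}\Big)^{(m-1)/2}\le C\exp\big(\varepsilon^2m-\ell I'/k\big).$$
Here we used concavity of the logarithm and $kE'/m\le C$.

For each $\mu$, there are at most $\binom{B+\ell-1}{\ell}\le(2eB/(\varepsilon k))^\ell$ competitors. Their total contribution, over all $\mu$, is at most
$$\exp\big(Ck+\varepsilon^2m-\delta\varepsilon I'\big)\le e^{-ckE},$$
provided that $\varepsilon$ is small enough for $\varepsilon m\le\delta I'/2$ to hold.

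*Competitors with $\ell<\varepsilon k$.* An $m\times j$ standard Gaussian matrix with $j\le m$ has least singular value at least $\sqrt m-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$ [15]. Apply this with $t=\delta\sqrt m/4$ to all sets of $\lfloor2\varepsilon k\rfloor$ columns. There are at most $e^{\varepsilon kE/6}$ such sets. For small $\varepsilon$, outside an event of probability $e^{-ckE}$,
$$\|\Psi d\|^2\ge(1-\delta)E'\|d\|^2$$
for every $d$ with at most $2\varepsilon k$ nonzero entries.

If this inequality holds and $\nu'=\nu+d$ beats $\nu$, then
$$\langle z,\Psi d\rangle\ge\tfrac12(1-\delta)E'\|d\|^2.$$
Given $z$ with $\|z\|^2\le e^{\varepsilon^2}m$, the left side is centered Gaussian with variance at most $e^{\varepsilon^2}E'\|d\|^2$. For small $\varepsilon$, the last event thus has probability at most $e^{-\ell(1/4-\delta)E}$.

Put $x=kBe^{-(1/4-\delta)E}$, so that $x\le e^{\delta E}G<\frac12$. By (8), these competitors contribute at most $\sum_\ell\ell x^\ell\le4x$ to the expectation of (11).

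*Conclusion.* All exceptional events together contribute at most $ke^{-ckE}$. This is at most $G$ for large $k$. By (10) and (11),
$$\Delta\le Ce^{4\delta E}\max\{G,k/N^2\}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

This completes the proof of Theorem 1(b).

We now specialize to $\theta^2/\sigma^2=\rho/k$ with $\rho>0$ fixed, so that $E=\rho m/k$. In this regime, the necessary condition in [1] for vanishing error is of order $k\log(p-k)$ measurements. We ask instead for a root-mean-square error of $pk^{-\beta}$ per entry, that is, for $\Delta\le k^{1-2\beta}$.

**Corollary 1.** *Fix $\beta'>\beta>1/2$. Let $k\to\infty$ with $p\ge\max\{2k,k^{\beta'}\}$. The least $m$ for which $\Delta(m,\rho m/k,k,p)\le k^{1-2\beta}$ is given by Table I, up to a factor $1+o(1)$.*

| Accuracy | Necessary and sufficient number of measurements |
|---|---|
| $\frac12<\beta\le1$ | $\dfrac{12(2\beta-1)}{\rho}\,k\log k$ |
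| $\beta>1$ | $\max\Big\{\dfrac{12\beta}{\rho},\ \dfrac{2(\beta-1)}{\log(1+\rho)}\Big\}\,k\log k$ |

**Table I.** Measurements for a root-mean-square position error of $pk^{-\beta}$, with the best measurement matrix.

*Proof.* The error is nonincreasing in $m$, so it suffices to consider $m=\lceil\alpha k\log k\rceil$ with $\alpha>0$ fixed. Then
$$M=k^{\alpha\rho/12+o(1)},\qquad N=k^{1+\frac\alpha2\log(1+\rho)+o(1)},\qquad e^{o(E)}=k^{o(1)}.$$
The condition $G\le k^{1-2\beta}$ is equivalent to $M\ge k^{\min\{2\beta-1,\beta\}}$. The condition $k/N^2\le k^{1-2\beta}$ is equivalent to $N\ge k^\beta$.

Above both thresholds, Theorem 5 gives sufficiency. Below the first threshold we have $M\le p$, so Theorem 2 gives necessity. Below the second, Theorem 3 with $n=k$ gives necessity, because $k/p^2=o(k^{1-2\beta})$. ∎

*Remark.* The lower bounds also hold for the class of [1], whose nonzero entries have unknown amplitudes of magnitude at least $\theta$, since that class contains our signals. The constructions use the known amplitude to count entries. We do not claim that they extend to the larger class.

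## VI. Conclusions

We determined the minimax $\ell_2$ error of approximate support recovery for signals of known amplitude, over all measurement matrices and estimators, up to a factor $e^{o(E)}$. The normalized error is $ke^{-E/6}$ until the sparsity reaches $e^{E/12}$, and is $e^{-E/12}$ from then on. For growing sparsity, a limit on the number of measurements adds the single term $k/N^2$. Once the index grid is fine enough, the cost of a given relative accuracy does not depend on the signal length. The polynomial factors in the error, and the corresponding law for unknown amplitudes, remain open.

## Appendix

### A. Proof of Lemma 1

The event that $(X,w,\zeta)\in\mathcal G$ and $\langle z,x_w\rangle>\gamma$ has probability at most $e^{-\gamma^2/4E}$. Let $f$ be the standard Gaussian density. On the rest of $\mathcal G$, the density of $\zeta$ given $(X,w)$ satisfies
$$f(\zeta-x_w)=f(\zeta)\exp\big(\langle z,x_w\rangle+\tfrac12\|x_w\|^2\big)\le e^{\tau+\gamma}f(\zeta).$$
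For each $(X,\zeta)$, at most $n_1$ values of $w$ contribute, and each has conditional probability at most $1/n_0$. Summing over $w$ and integrating over $\mathcal E$ proves the claim. ∎

### B. Proof of Lemma 2

Let $\epsilon_h$ be the least error probability in deciding digit $h+1$ of $u$ from $\phi_u+z$ and the first $h$ digits. Under $\mathsf A_h$, reveal the chosen cells. For each coordinate, also reveal all other points. Then (2) gives
$$r\ge c\min\{K,b^h\}\,b^{-2h-2}\epsilon_h.$$
Since $K/\min\{K,b^h\}\le b^{L-h}$, assumption (4) implies
$$\epsilon_h\le Cb^{h-L-1}.\tag{13}$$

Now observe $Y_t=t\phi_u/2+W_t$ for $0\le t\le1$, where $W$ is a standard Brownian motion. Suppose that the first $h$ digits are known. Let $\mu_t$ be the conditional mean of $\phi_u$ given these digits and the path up to time $t$. Put
$$f_t=\tfrac12(\phi_u-\mu_t),\qquad S=\int_0^1\langle f_t,dW_t\rangle,\qquad Q=\int_0^1\|f_t\|^2dt\le E.$$

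The likelihood of $u$ is $\Lambda_t(u)=\exp\big(\frac12\langle\phi_u,Y_t\rangle-\frac t8\|\phi_u\|^2\big)$. Let $\bar\Lambda_t$ be its average over the known cell. Itô's formula gives the classical identity [14]
$$d\log\bar\Lambda_t=\tfrac12\langle\mu_t,dY_t\rangle-\tfrac18\|\mu_t\|^2dt.$$
The cell has $b^{L-h}$ points, so
$$e^{S+Q/2}=\Lambda_1(u)/\bar\Lambda_1\le b^{L-h}.\tag{14}$$

From the path and the known digits, form
$$\tilde y=Y_1+\frac12\int_0^1\mu_t\,dt=\phi_u+W_1-\int_0^1f_t\,dt.$$
Apply to $\tilde y$ the test that attains $\epsilon_h$. Let $\tilde P$ be the measure with density $e^{S-Q/2}$ with respect to the original measure $P$. By Girsanov's theorem, applied conditionally on $u$, under $\tilde P$ the variable $u$ is still uniform and $\tilde y-\phi_u$ is an independent standard Gaussian vector. The test therefore has error probability $\epsilon_h$ under $\tilde P$.

On $\{S\ge-\gamma\}$, inequality (14) gives $dP/d\tilde P\le b^{L-h}e^{2\gamma}$. The exponential martingale inequality gives $P(S<-\gamma)\le e^{-\gamma^2/2E}$. By (13), the error probability under $P$ is at most
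$$Ce^{2\gamma}/b+e^{-\gamma^2/2E},$$
which is negligible.

Decode the $L$ digits in turn, using the earlier decisions in place of the true digits. By a union bound over the first wrong digit, this recovers $u$ except with negligible probability. The likelihood depends on the path only through $Y_1$. Hence the optimal estimator based on $Y_1$ does at least as well. ∎

### C. Proof of Lemma 3

Let $j(u)$ be the least $j\in\{g,\dots,L\}$ such that $|\langle\phi_u^i,v\rangle|\le1$ for all $j\le i<L$. If $j(u)=j>g$, then $|\langle\phi_u^{j-1},v\rangle|>1$. The cell is a fraction $b^{-h}$ of $U$, so (5) gives
$$\Pr(j(u)=j)\le\min\{1,E^2b^{h+1-j}\}\qquad(j>g).$$
For $j=g$ we use the bound one. It agrees with the factor in the statement when $g\le h+1$; this is the range in which the lemma is asserted and used.

Fix $u\in T$ with $j(u)=j$. Membership in the list requires
$$\langle\phi_u^i,z\rangle\ge\tfrac12\|\phi_u^i\|^2-\gamma-1\qquad(j\le i<L).$$
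These events are independent, because the layers are orthogonal. The Chernoff bound with parameter $1/2$ bounds their joint probability by
$$\prod_{i\ge j}\exp\big(-\tfrac18\|\phi_u^i\|^2+\tfrac12(\gamma+1)\big)\le e^{-t_j+o(E)}.$$
Summing over $j$ completes the proof. ∎

### D. Proof of Lemma 4

Let $g$ minimize $b^{(1-1/J)j}e^{t_j}$ over $0\le j\le L$. It suffices to prove that $b^ge^{t_g}>Kb^{-7J}$. Indeed, since $g\le J^2$, every $j$ then satisfies
$$b^je^{t_j}\ge b^{(1-1/J)g}e^{t_g}>Kb^{-8J}.$$

Suppose, to the contrary, that
$$b^ge^{t_g}\le Kb^{-7J}.\tag{15}$$
Put $h=g+3J$ and use the prior $\mathsf B_h$. By (15), this prior is defined and $n=\lfloor K/b^h\rfloor\ge e^{t_g}$. Each cell of depth $h$ has at least $b^2n$ points. Superscripts $+$ and $-$ will denote projection on the layers $j\ge g$ and $j<g$, respectively.

*Step 1: the upper layers leave the count of a cell uncertain.* Take a uniform, known cell $V$ of depth $h$, with content $X_V$. Let $\epsilon$ be the error probability of the optimal test for $\beta_V$ based on $\sum_{u\in X_V}\phi_u^++z^+$. We claim that
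$$\epsilon\ge e^{-o(E)}b^{2-3J}.\tag{16}$$

Choose a uniform $(n-1)$-subset $A\subset V$ and a uniform $a\in V\setminus A$. Apply the test to
$$\sum_{u\in A}\phi_u^++\tfrac12\phi_a^++z^+.$$
By (6), one of its two answers occurs together with $a\in T$ with probability at least $\frac12(E+1)^{-L}$. We apply Lemma 1 with $w=a$ as follows.

- If that answer is $1$, take $X=(V,A)$, $\Omega_X=V\setminus A$ and $\kappa=1$.
- If that answer is $0$, take $X=(V,A\cup\{a\})$, $\Omega_X=A\cup\{a\}$ and $\kappa=-1$.

In both cases the answer is wrong for $X$, and $a$ is uniform on $\Omega_X$ given $X$. Moreover, $n_0=|\Omega_X|\ge n\ge e^{t_g}$. The shift is $x_a=\kappa\phi_a^+/2$. For $a\in T$, it satisfies $\|x_a\|^2\le2\tau$ with $\tau=t_g+L$.

Since $\kappa\zeta=\phi_a^+/2+\kappa z^+$, the event that $a\in T$ but $a\notin\mathcal L_g(\kappa\zeta)$ has negligible probability. Given $a$, each other element of $\Omega_X$ is uniform on $V\setminus\{a\}$. By Lemma 3 and the choice of $g$, it belongs to the list with probability at most
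$$e^{o(E)-t_g}\max_{j\ge g}\ \min\{1,b^{h+1-j}\}\,b^{(1-1/J)(j-g)}\le e^{o(E)-t_g}b^{3J-2}=:q.$$
The last inequality holds because the expression being maximized peaks at $j=h+1$, and $(1-1/J)(3J+1)\le3J-2$.

Put $n_1=1+n_0qe^\gamma$. Let $\mathcal G$ be the event that $a\in\mathcal L_g(\kappa\zeta)$ and $|\Omega_X\cap\mathcal L_g(\kappa\zeta)|\le n_1$. By Markov's inequality, the second condition fails with probability at most $e^{-\gamma}$. Since
$$n_0/n_1\ge e^{t_g-o(E)}b^{2-3J},$$
Lemma 1 proves (16).

*Step 2: the lower layers cannot remove this uncertainty.* Return to the full prior $\mathsf B_h$. Let $\beta=(\beta_V)_V$ and $y=\sum_{u\in X}\phi_u+z$. The conditional entropy of a bit is at least its least error probability. Apply the chain rule, and reveal the contents of all other cells in each term. By (16),
$$H(\beta\mid y^+)\ge b^h\epsilon\ge e^{-o(E)}b^{g+2}.$$

The vector $y^-$ has dimension less than $b^g$ and signal energy at most $K^2E$. Hence
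$$I(X;y^-)\le\tfrac12b^g\log(1+K^2E)\le CEb^g.$$
Also $H(|X|)\le\log(K+1)\le CE$. Since $y^+$ and $y^-$ are independent given $X$,
$$H(\beta\mid y,|X|)\ge H(\beta\mid y^+)-I(X;y^-)-H(|X|)\ge e^{-o(E)}b^{g+2}.\tag{17}$$

*Step 3: uncertain counts force position errors.* Suppose that an estimator of $\beta$ gets $D$ bits wrong on average. Fano's inequality and concavity bound the left side of (17) by $D\log(eb^h/D)$. If $D\le b^{g+1}$, this is at most $CEb^{g+1}$, which contradicts (17). Every estimator therefore has $D>b^{g+1}$.

Given $\hat s$, round its first $|X|$ coordinates to the nearest cells of depth $h$. Set $\hat\beta_V=1$ exactly when $V$ receives at least $n$ coordinates. Each wrongly rounded coordinate affects at most two bits. By (2) and (15),
$$r\ge c\,b^{g+1-2h}=c\,b^{1-g-6J}\ge c\,b^{J+1}/K.$$
For large $E$, this contradicts (4). ∎
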